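# How Many Quantum Fisher Information Matrices Determine the Holevo Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Holevo bound of a locally identifiable finite-dimensional model is determined by a continuous family of quantum Fisher information (QFI) matrices. We find how far this family can be reduced when arbitrary monotone metrics and arbitrary post-processing are allowed. At a known faithful state, the number of matrices needed to recover the bound exactly, for all models and weights, is the number of distinct eigenvalue ratios that are at least one. This is generically $d(d-1)/2+1$ in dimension $d$, so no finite family works in all dimensions. For approximate recovery from $k$ matrices fixed in advance, the optimal worst-case factor lies between $1+(8\pi-o(1))e^{-\pi\sqrt{2k}}$ and $1+(32+o(1))e^{-\pi\sqrt{2k}}$. The lower bound needs only two parameters and a faithful state of dimension $k+o(k)$. The upper bound uses explicit $\beta$-logarithmic derivatives and is uniform in the dimension, rank, number of parameters and weight. If the number of parameters may grow with $k$, choosing the metrics by a deterministic adaptive rule does not improve the exponent.

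---

In single-parameter quantum metrology, the asymptotic precision of a regular model is fixed by one number, the symmetric logarithmic derivative (SLD) quantum Fisher information (QFI) [1]. With several parameters and collective measurements, this role passes to the Holevo bound [2,3], which is defined by an optimization over observables. It is natural to ask how much Fisher information one must know in order to know the Holevo bound.

The SLD matrix fixes the bound within a factor of two [4]. For special models, a few matrices fix it exactly. The right logarithmic derivative (RLD) suffices for $D$-invariant models [2]. Matrices built from the SLD and RLD suffice for mixed two-parameter qubit models [5], and more generally for faithful two-parameter models whose tangent space has a $D$-invariant extension of dimension at most four [6,7].

For general models, Yamaguchi and Tajima [8] characterized the Holevo bound through the continuum of $\beta$-logarithmic derivative ($\beta$-LD) matrices of Ref. [6]. Niu *et al.* [9] report an independent derivation. Yamagata [10] then showed that, for $m$ parameters and a given weight, $\lceil m/2\rceil$ of the resulting constraints already attain the bound. These constraints, however, are selected by the solution of the Holevo problem itself. This leaves open whether finitely many QFI matrices can replace the continuum, perhaps with other monotone metrics [11] or with a formula other than an intersection of Cramér–Rao constraints.

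In this Letter, we answer this question quantitatively. We find the exact number of QFI matrices required at each faithful state. We then show that the best dimension-independent relative accuracy obtainable from $k$ fixed matrices has order $e^{-\pi\sqrt{2k}}$, and we locate its asymptotic constant within a factor $4/\pi$. Thus the continuum cannot be removed, but it can be compressed very efficiently, and no other metrics compress it substantially better than the $\beta$-LD family does.

For the upper bound, we place a linear combination of known QFIs between two nearby members of the $\beta$-LD family. For the lower bounds, we hide a signed measure from all the chosen metrics and use a second, incompatible parameter to make it visible in the Holevo bound. Several tools are classical. Root-exponential rates and the clustered nodes used below come from rational approximation [12–14]. We also use Chebyshev–Markov rational functions [15] and a zero-counting argument familiar from the theory of widths [16].

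***Holevo bound.***— A *model* $\mathcal M$ is a differentiable $m$-parameter family of states on a finite-dimensional space, considered at an interior point. We write $\rho$ for the state there and assume that the derivatives $\partial_i\rho$ are linearly independent (local identifiability). A *weight* is a nonzero real matrix $G\ge0$. The Holevo bound is

$$C_{\mathcal M}(G)=\inf_{V\in\mathcal V_{\mathcal M}}\operatorname{Tr}(GV).$$

Here $\mathcal V_{\mathcal M}$ consists of the real symmetric $V$ such that $V\ge[\operatorname{Tr}(\rho X_iX_j)]_{ij}$ for some Hermitian $X_i$ with $\operatorname{Tr}(\rho X_i)=0$ and $\operatorname{Tr}(X_i\partial_j\rho)=\delta_{ij}$.

***The QFI matrices.***— Let $\rho=\sum_a\mu_a|a\rangle\langle a|$. For $\mu_a+\mu_b>0$, put

$$x_{ab}=\frac{\mu_a-\mu_b}{\mu_a+\mu_b},\qquad (Q_{ab})_{ij}=\frac{2\langle a|\partial_i\rho|b\rangle\langle b|\partial_j\rho|a\rangle}{\mu_a+\mu_b}.$$

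Then $Q_{ab}\ge0$ and $Q_{ba}=Q_{ab}^\top$. Any real function $\varphi$, which we call a *kernel*, defines a QFI matrix

$$\mathcal F[\varphi]=\sum_{a,b}\varphi(x_{ab})\,Q_{ab}.\tag{1}$$

We assume neither positivity nor regularity of $\varphi$. At faithful states, Eq. (1) includes the monotone metric of every operator monotone function $f$ [11], for which $1/\varphi(x)=(1-x)f\big(\frac{1+x}{1-x}\big)$. It also includes the mean commutators of the SLDs, which correspond to $\varphi(x)=x$.

The $\beta$-LD matrix is $\mathcal F^\beta=\mathcal F[K_\beta]$, where $K_\beta(x)=1/(1-\beta x)$. The values $\beta=0$ and $\beta=1$ give the SLD and RLD matrices, and $\mathcal F^{-\beta}=(\mathcal F^\beta)^\top$. Theorem 1 of Ref. [8] states that, for every model,

$$\mathcal V_{\mathcal M}=\{V\text{ real symmetric}:\ V\ge(\mathcal F^\beta)^{-1}\text{ for all }\beta\in[0,1)\}.\tag{2}$$

This is the only result from estimation theory on which our proofs rely.

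***Main results.***— Two models with the same number of parameters *agree* on a family of kernels if their matrices (1) coincide for every kernel in it. Let $N(\rho)$ be the number of distinct ratios $\mu_a/\mu_b\ge1$, including the ratio $1$.

**Theorem 1 (exact recovery).** *Let $\rho$ be faithful, of dimension at least two.*

*(i) Two models through $\rho$ that agree on $K_\beta$ for $N(\rho)$ distinct values $\beta\in[0,1]$ have the same Holevo bound for every weight.*

*(ii) For any $N(\rho)-1$ kernels, there are two two-parameter models through $\rho$ that agree on them and have different Holevo bounds for some weight.*

In the next two theorems, $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.

**Theorem 2 (approximate recovery).** *For all large $k$, the following hold.*

*(i) There are $k$ values $\beta\in[0,1)$, depending only on $k$, whose matrices $\mathcal F^\beta$ determine a number $\widehat C(G)$ such that, for every model of any rank and every weight,*

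$$C_{\mathcal M}(G)\le\widehat C(G)\le\big[1+(32+o(1))e^{-\pi\sqrt{2k}}\big]C_{\mathcal M}(G).$$

*(ii) There is a faithful state $\rho_k$ of dimension $k+\lfloor k^{1/4}\rfloor+2$ with the following property. For any $k$ kernels, there are two-parameter models $\mathcal M,\mathcal M'$ through $\rho_k$ that agree on them, and a weight $G$, such that*

$$C_{\mathcal M'}(G)\ge\big[1+(8\pi-o(1))e^{-\pi\sqrt{2k}}\big]C_{\mathcal M}(G).$$

**Theorem 3 (model-dependent metrics).** *For all large $k$, there are a faithful model $\mathcal M$ with $2k+2$ parameters and a weight $G$ with the following property. For any $k$ kernels, some model $\mathcal M'$ through the same state agrees with $\mathcal M$ on them and satisfies*

$$C_{\mathcal M'}(G)\ge\big[1+(4\pi-o(1))k^{-1}e^{-\pi\sqrt{2k}}\big]C_{\mathcal M}(G).$$

We comment on these statements before turning to an example and the proofs.

First, the lower bounds apply to every method of processing the matrices, even one that is also given $\rho$, because the method receives the same input from both models. For a generic state in dimension $d$, exact recovery requires $d(d-1)/2+1$ matrices. For a qubit this number is two, in accordance with Ref. [5]. The qutrit example of Ref. [8] also has $N(\rho)=2$.

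Second, the least number of fixed QFI matrices that determine the Holevo bound of all faithful models within a factor $1+\varepsilon$ is

$$\frac{\ln^2(1/\varepsilon)}{2\pi^2}+O\big(\ln(1/\varepsilon)\big).$$

We do not close the remaining gap between the constants $8\pi\approx25.1$ and $32$.

Third, a deterministic procedure that chooses each kernel after seeing the earlier matrices behaves identically on the two models of Theorem 3. The leading term above therefore survives adaptivity when the number of parameters is unrestricted. This is consistent with Ref. [10], since constraints can attain the Holevo bound without their matrices certifying that they do.

***An explicit pair of models with equal SLD and RLD matrices.***— All our examples use one construction. Fix a faithful $\rho$ and distinct pairs $(a,b)$ with $\mu_a>\mu_b$, labeled by $p\ge1$. Write $x_p=x_{ab}$ and

$$A_p=\tfrac12\sqrt{\mu_a+\mu_b}\,\big(|a\rangle\langle b|+|b\rangle\langle a|\big),\qquad B_p=\tfrac{\mathrm i}2\sqrt{\mu_a+\mu_b}\,\big(|b\rangle\langle a|-|a\rangle\langle b|\big).$$

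Set $x_0=0$, and let $A_0=B_0$ be real, diagonal and traceless with $\operatorname{Tr}(\rho^{-1}A_0^2)=1$. For nonzero vectors $\alpha,\gamma$ with nonnegative entries and $\alpha_0\gamma_0=0$, define $\mathcal M(\alpha,\gamma)$ near $\theta=0$ by

$$\rho_\theta=\rho+\theta_1\sum_p\sqrt{\alpha_p}A_p+\theta_2\sum_p\sqrt{\gamma_p}B_p.$$

Let $\varphi_{\rm e}$ and $\varphi_{\rm o}$ be the even and odd parts of $\varphi$. Equation (1) gives

$$\mathcal F[\varphi]=\sum_p\begin{pmatrix}\alpha_p\varphi_{\rm e}(x_p)&\mathrm i\sqrt{\alpha_p\gamma_p}\,\varphi_{\rm o}(x_p)\\-\mathrm i\sqrt{\alpha_p\gamma_p}\,\varphi_{\rm o}(x_p)&\gamma_p\varphi_{\rm e}(x_p)\end{pmatrix}.\tag{3}$$

In particular, $\mathcal F^0>0$. For $u=(1,\mathrm i\tau)^\top$ with real $\tau$,

$$u^\dagger\mathcal F^\beta u=\sum_p\frac{\alpha_p+\tau^2\gamma_p-2\tau\beta x_p\sqrt{\alpha_p\gamma_p}}{1-\beta^2x_p^2}.\tag{4}$$

Now take $\rho=\operatorname{diag}(4,2,1)/7$ with the pairs $(0,1),(0,2),(1,2)$, so that $(x_0,x_1,x_2,x_3)=(0,\frac13,\frac35,\frac13)$. Let both models have $\gamma=(0,0,0,4)$. Let $\mathcal M$ have $\alpha=(0,9,0,4)$ and $\mathcal M'$ have $\alpha=(7,0,2,4)$. With $\omega=\beta/3$,

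$$\mathcal F^\beta_{\mathcal M}=\frac1{1-\omega^2}\begin{pmatrix}13&4\mathrm i\omega\\-4\mathrm i\omega&4\end{pmatrix},\qquad \mathcal F^\beta_{\mathcal M}-\mathcal F^\beta_{\mathcal M'}=\frac{63\beta^2(1-\beta^2)}{(9-\beta^2)(25-9\beta^2)}\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The models thus share their state, SLD matrix, RLD matrix and mean SLD commutator.

Choose $G=\operatorname{diag}(16,1)$ and $V=\operatorname{diag}(5/64,5/16)$. The matrix $(1-\omega^2)(\mathcal F_{\mathcal M}^\beta-V^{-1})$ has positive diagonal and determinant $\frac4{25}(1-16\omega^2)^2$. Hence $C_{\mathcal M}(G)\le\operatorname{Tr}(GV)=25/16$.

Conversely, take $z=(4,\mathrm i)^\top$ and $u=(1,\mathrm i)^\top$. By the Cauchy–Schwarz inequality, every feasible $V$ of either model satisfies

$$\operatorname{Tr}(GV)=z^\dagger Vz\ge z^\dagger(\mathcal F^\beta)^{-1}z\ge\frac{|z^\dagger u|^2}{u^\dagger\mathcal F^\beta u}.\tag{5}$$

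At $\beta=3/4$ this yields

$$C_{\mathcal M}(G)=\frac{25}{16}<\frac{25}{16-147/1595}\le C_{\mathcal M'}(G).$$

The following lemma isolates the mechanism. It is a form of the known two-parameter equality between the Holevo and maximum logarithmic derivative bounds [7,9,10]. A direct proof is in the Supplemental Material.

**Lemma 1.** *Let $\mathcal M$ have two parameters, and let $u\in\mathbb C^2$ be linearly independent of $\bar u$. Suppose that $u^\dagger\mathcal F_{\mathcal M}^\beta u$ is stationary at $\beta_0\in(-1,1)$. Then there is a weight $G$ such that every two-parameter model $\mathcal M'$ satisfies*

$$\frac{C_{\mathcal M'}(G)}{C_{\mathcal M}(G)}\ge\frac{u^\dagger\mathcal F_{\mathcal M}^{\beta_0}u}{u^\dagger\mathcal F_{\mathcal M'}^{\beta_0}u}.$$

***Proof of Theorem 1.***— Let $0=x_0<\dots<x_{N-1}$ be the distinct values of $|x_{ab}|$, where $N=N(\rho)$.

(i) The models also agree on $K_{-\beta_j}$ for each chosen $\beta_j$. By partial fractions, the span of the $K_{\pm\beta_j}$ contains $P(x)/\prod_j(1-\beta_j^2x^2)$ for every polynomial $P$ of degree at most $2N-2$. It therefore interpolates any function at the $2N-1$ points $\pm x_p$. Hence the models agree on every $K_\beta$, and Eq. (2) applies.

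(ii) If $N=1$, it suffices to rescale the parameters. Otherwise, choose one pair for each $x_p>0$. There is a nonzero $\sigma\in\mathbb R^N$ with $\sum_p\sigma_p\varphi_{\rm e}(x_p)=0$ for all $N-1$ kernels. The rational function $\sum_p\sigma_p/(1-\beta^2x_p^2)$ is nonzero. Changing the sign of $\sigma$ if necessary, we may assume that it is positive for all small $\beta>0$.

Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, and put $\alpha_p=\sigma_p^++\delta_{p1}$ and $\gamma_p=\sigma_p^-+\delta_{p1}$. By Eq. (3), the models $\mathcal M=\mathcal M(\alpha,\gamma)$ and $\mathcal M'=\mathcal M(\gamma,\alpha)$ agree on the kernels.

Fix a small $\beta_0>0$. For $\mathcal M$, the $\beta$-derivative of Eq. (4) at $\beta_0$ is positive when $\tau=0$. When $\tau=1$, it is close to $-2\sum_px_p\sqrt{\alpha_p\gamma_p}<0$. It therefore vanishes for some $\tau\in(0,1)$. For this $\tau$,

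$$u^\dagger\big(\mathcal F^{\beta_0}_{\mathcal M}-\mathcal F^{\beta_0}_{\mathcal M'}\big)u=(1-\tau^2)\sum_p\frac{\sigma_p}{1-\beta_0^2x_p^2}>0,$$

and Lemma 1 gives $C_{\mathcal M'}(G)>C_{\mathcal M}(G)$. ∎

***Proof of Theorem 2(i).***— Write $\beta=\tanh(t/2)$ and $\ell=\lfloor k^{1/4}\rfloor$. Both halves of the theorem use the following estimate, proved in the Supplemental Material.

**Lemma 2.** *Let $n\ge1$, $L=\pi\sqrt{2n}$ and $t_j=L-\pi\sqrt{2j}$. Let $\mathcal T_n=\{\pm t_j:j=0,\dots,n\}$, a set of $2n+1$ points. For $t\ge0$ and $y=L-t\ge1$,*

$$\prod_{t'\in\mathcal T_n}\Big|\tanh\frac{t-t'}4\Big|=2\Big|\sin\frac{y^2}{2\pi}\Big|\exp\big[-y+O(1/y)+O(e^{-t/2})\big],$$

*with absolute implied constants.*

We will also use the elementary bound

$$|\tanh(w/4)|\le\exp(-2e^{-|w|/2}).\tag{6}$$

Take $n=k-1-2\ell$, so that $L=\pi\sqrt{2k}-o(1)$. Enlarge $\mathcal T_n$ by $\ell$ new points in $(0,1)$, by $\ell$ new points in $(L-2,L-1)$, and by their negatives. Call the resulting set of nodes $\mathcal T$. Its $k$ nonnegative elements give the required values of $\beta$, and the matrices at the negative nodes follow by transposition.

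Put $s=e^{-t}$ and $\xi=(1-x)/(1+x)$, so that

$$K_\beta(x)=\frac{(1+s)(1+\xi)}{2(s+\xi)}.\tag{7}$$

Denote the nodes in the variable $s$ by $s_j$; one of them is $1$. Fix $s\in(0,1)$ that is not a node, and let $s_*$ be the least node above it. Define

$$U(w)=\prod_{s_j\ne s_*}\frac{w-\sqrt{s_j}}{w+\sqrt{s_j}},\qquad q=|U(\sqrt s)|,\qquad\varepsilon=\frac{4q}{(1+q)^2}(s_*-s).$$

Then $s'=s+\varepsilon\le s_*$.

Let $T(\xi)=\pm\frac12[U(w)+U(-w)]$, where $w^2=-\xi$. This is a real rational function of $\xi$, bounded at infinity, with simple poles at the points $-s_j\ne-s_*$. Since $|U|=1$ on the imaginary axis, $|T|\le1$ for $\xi\ge0$. Since $U(-w)=1/U(w)$, we can choose the sign so that $T(-s)=(q+q^{-1})/2$. Consequently,

$$E(\xi)=\frac{\varepsilon\,[1+T(\xi)]}{2(s_*+\xi)}$$

satisfies $E(-s)=1$, and $0\le E(\xi)\le\varepsilon/(s'+\xi)$ for $\xi\ge0$. It follows that

$$\frac1{s'+\xi}\le\frac{1-E(\xi)}{s+\xi}\le\frac1{s+\xi}\qquad(\xi\ge0).\tag{8}$$

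The middle function has no pole at $-s$ and vanishes at infinity. It is therefore a real linear combination of the functions $1/(s_j+\xi)$.

Multiplying it by $(1+s)(1+\xi)/2$ gives, by Eq. (7), a linear combination $P_\beta$ of the known kernels. Let $\beta'\in[0,1)$ correspond to $s'$. Equation (8) implies $K_{\beta'}/(1+\varepsilon)\le P_\beta\le K_\beta$, and by continuity this holds on all of $[-1,1]$. Since $Q_{ab}\ge0$, every model of any rank obeys

$$(1+\varepsilon)^{-1}\mathcal F^{\beta'}\le\mathcal F[P_\beta]\le\mathcal F^\beta.\tag{9}$$

At a node, take $P_\beta=K_\beta$, $\beta'=\beta$ and $\varepsilon=0$. Define

$$\widehat C(G)=\inf\{\operatorname{Tr}(GV):\ V\text{ real symmetric},\ V\ge\mathcal F[P_\beta]^{-1}\text{ for all }\beta\in[0,1)\}.$$

This uses only the $k$ known matrices. Equations (2) and (9) give $C_{\mathcal M}\le\widehat C\le(1+\sup_\beta\varepsilon)C_{\mathcal M}$.

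It remains to bound $\varepsilon$. If $y=L-t<1$, then $\varepsilon\le s_*\le e^{2-L}$. If $y\ge1$, we use

$$\varepsilon\le4q(s_*-s)\le16s_*\prod_{t'\in\mathcal T}\Big|\tanh\frac{t-t'}4\Big|.$$

The least number $\pi\sqrt{2j}\ge y$ exceeds $y$ by at most $\pi^2/y$, so $s_*\le e^{-t+\pi^2/y}$. Apply Lemma 2 to $\mathcal T_n$ and Eq. (6) to the added positive nodes. For an absolute constant $c$, we obtain

$$\varepsilon\le32e^{-L}\exp\big[c/y-\ell e^{-y/2}+(c-\ell)e^{-t/2}\big].$$

As $\ell\to\infty$, the bracket is at most $o(1)$ uniformly in $y\ge1$ and $t\ge0$. ∎

***Proof of Theorem 2(ii).***— Now take $J=k+\ell$ and $n=J+\ell$, so that $L=\pi\sqrt{2k}+o(1)$. We work in the variable $v=1-\beta^2=\operatorname{sech}^2(t/2)$, which satisfies $e^{-t}\le v\le4e^{-t}$.

*The state.* Let $v_j=\operatorname{sech}^2(t_j/2)$, and define

$$R(w)=\prod_{j=0}^{J-1}\frac{\sqrt{v_j}-w}{\sqrt{v_j}+w},\qquad D_0(v)=\frac{2R(\sqrt v)}{1+R(\sqrt v)^2}.$$

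Since $R(-w)=1/R(w)$, the function $D_0$ is rational in $v$, of degree $J$. For $\eta>0$,

$$D_0(-\eta)=\frac1{\cos\vartheta(\eta)},\qquad\vartheta(\eta)=2\sum_{j<J}\arctan\sqrt{\eta/v_j}.$$

The phase $\vartheta$ increases from $0$ to $J\pi$, so $\cos\vartheta$ has $J$ simple zeros $\eta_1,\dots,\eta_J$. Hence

$$D_0(v)=\sigma^0_0+\sum_{p=1}^J\frac{\sigma_p^0}{v+\eta_p},\qquad|\sigma_0^0|=1,\qquad|\sigma^0_p|=\frac1{\vartheta'(\eta_p)}.\tag{10}$$

Put $x_p=(1+\eta_p)^{-1/2}$ for $1\le p\le J$. Choose $x_{J+1}=r\in(0,1)$ with $1-r^2<e^{-L}/2$. Let $\rho_k$ have eigenvalues $\mu_0,\dots,\mu_{J+1}$ with $\mu_p/\mu_0=(1-x_p)/(1+x_p)$, and use the pairs $(0,p)$.

*The test points.* Test point $0$ is $t=L+1$. For $1\le i\le J$, test point $i$ is $t=L-\pi\sqrt{2i-1}$. These $J+1$ points interlace with $t_0,\dots,t_{J-1}$, so $D_0$ alternates in sign along them. Call the $k+1$ test points with $i\ge\ell$ *inner*. At these points, $0<t<L$ and $L-t\to\infty$ uniformly.

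Let $S_0$ be the function in Eq. (10) with each coefficient replaced by its absolute value. The Supplemental Material proves the following estimates.

**Lemma 3.** *Uniformly over the inner test points, as $k\to\infty$,*

$$v|D_0(v)|\ge(16-o(1))e^{-L}\exp(\ell e^{-t/2}),$$

$$v|S_0'(v)|=\frac1\pi+o(1),\qquad vS_0(v)=O(e^{-t/2}\ln k).$$

*A hidden signed measure.* For $\sigma\in\mathbb R^{J+1}$, define $D$, $S_\pm$ and $S$ by the partial fraction in Eq. (10), with coefficients $\sigma$, $\sigma^\pm$ and $|\sigma|$, respectively. Given $k$ kernels, impose for each of them the condition

$$\sigma_0\varphi(0)+\sum_{p=1}^J\sigma_px_p^2\,\varphi_{\rm e}(x_p)=0.\tag{11}$$

Require also that $D$ vanish at the $\ell$ test points that are not inner. These $J$ linear conditions have a nonzero solution. Scale it so that $|\sigma_p|\le|\sigma_p^0|$ for all $p$, with $\sigma_p=\sigma_p^0$ for at least one $p$.

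One partial-fraction coefficient of $D_0-D$ then vanishes, so its numerator has degree at most $J-1$. If $|D|<|D_0|$ held at every test point, $D_0-D$ would change sign $J$ times, which is impossible. Thus

$$|D(v)|\ge|D_0(v)|\quad\text{at some inner test point.}\tag{12}$$

*Making the measure visible.* Let $1+\Delta$ be the supremum of $C_{\mathcal M'}(G)/C_{\mathcal M}(G)$ over weights and over two-parameter models through $\rho_k$ that agree on the kernels. We claim that

$$|D|\le\Delta\,\big(S+2|S'|+2|D'|\big)\qquad\text{on }(1-r^2,1).\tag{13}$$

Fix $v$ in this interval and put $\beta_0=\sqrt{1-v}\in(0,r)$. By symmetry, assume $D(v)>0$. For $\kappa>0$, define models $\mathcal M_\pm$ by

$$\alpha=(\sigma_0^\pm,\ \sigma_1^\pm x_1^2,\ \dots,\ \sigma_J^\pm x_J^2,\ \kappa),\qquad\gamma=(0,\dots,0,\kappa).\tag{14}$$

They agree on the kernels by Eqs. (3) and (11). For $u=(1,\mathrm i)^\top$, Eq. (4) becomes

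$$\lambda_\pm(\beta)=S_\pm(1-\beta^2)+\frac{2\kappa}{1+\beta r}.$$

The choice $\kappa=\beta_0(1+\beta_0r)^2|S_+'(v)|/r$ makes $\lambda_+$ stationary at $\beta_0$. (If this gives $\kappa=0$, add $\delta>0$ to both $\sigma_1^\pm$ and let $\delta\to0$ at the end.) Since $\beta_0<r$,

$$\lambda_+(\beta_0)\le S_+(v)+4|S_+'(v)|.\tag{15}$$

Lemma 1 now gives

$$\Delta\ge\frac{\lambda_+(\beta_0)}{\lambda_-(\beta_0)}-1\ge\frac{D(v)}{\lambda_+(\beta_0)}.$$

Together with $S_+\le S$ and $2S_+'=S'+D'$, this proves Eq. (13).

*Conclusion.* We may assume $\Delta\le32e^{-L}$, since otherwise the theorem already holds. Let $v$ be the test point in Eq. (12), and let $c\in[\frac12,1]$. Then $cv\in(1-r^2,1)$. We also have $S\le S_0$ and $|D'|\le|S'|\le|S_0'|$. Equation (13) and Lemma 3 therefore give

$$|D(cv)|\le\Delta\big(2S_0(v)+16|S_0'(v)|\big)=O\big(e^{t-L}+e^{-L/2}\ln k\big)=o(1).$$

Moreover, $|\partial_c^2D(cv)|\le16v|S_0'(v)|=O(1)$. By Taylor's theorem, these two bounds imply $vD'(v)=o(1)$.

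Inserting this into Eq. (13), and using Eq. (12) and Lemma 3, we find

$$(16-o(1))e^{-L}\exp(\ell e^{-t/2})\le\Delta\Big[\frac2\pi+o(1)+O(e^{-t/2}\ln k)\Big].$$

Since $\ln k=o(\ell)$, the bracket is at most $(2/\pi+o(1))\exp(\ell e^{-t/2})$. Hence $\Delta\ge(8\pi-o(1))e^{-L}$, uniformly in the kernels. ∎

***Proof of Theorem 3.***— For each inner test point $i$, let $\mathcal M_i$ be the model (14) with $|\sigma^0|$ in place of $\sigma^\pm$, and with $\kappa$ chosen for stationarity at that point. Let $G_i$ be the weight from Lemma 1, normalized by $C_{\mathcal M_i}(G_i)=1$.

Let $\mathcal M$ be the equally weighted direct sum of these $k+1$ models, each with its own two parameters, and let $G=\bigoplus_iG_i$. Neither $\mathcal M$ nor $G$ depends on the kernels. All QFI matrices of such a direct sum are block diagonal. By Eq. (2), its Holevo bound is $k+1$ times the sum of the bounds of the blocks.

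Given $k$ kernels, take the vector $\sigma$ and the test point $i$ of Eq. (12). Change the sign of $\sigma$ if necessary so that $D>0$ there. In block $i$, replace $|\sigma^0|$ by the nonnegative vector $|\sigma^0|-\sigma$, keeping $\kappa$ fixed. By Eq. (11), the $k$ matrices are unchanged. By Lemma 1, Eq. (15) and Lemma 3, the bound of this block increases by at least

$$\frac{|D_0|}{S_0+4|S_0'|}\ge(4\pi-o(1))e^{-L}.$$

Dividing by $k+1$ gives the stated relative increase. ∎

---

## Supplemental Material

***Proof of Lemma 1.***— Write $\mathcal F=\mathcal F_{\mathcal M}$, $z=\mathcal F^{\beta_0}u$ and $\lambda=u^\dagger z>0$. Define a real matrix $W$ by $Wu=z$ and $W\bar u=\bar z$. We first show that $0\le W\le\mathcal F^\beta$ for all $|\beta|<1$.

For $\mathbb C^2$-valued functions of $x$, put $\langle X,Y\rangle=\sum_{a,b}X(x_{ab})^\dagger Q_{ab}Y(x_{ab})$. Given any vector $c=c_1u+c_2\bar u$, let

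$$X=c_1K_{\beta_0}u+c_2K_{-\beta_0}\bar u.$$

Since $\mathcal F^{-\beta_0}\bar u=\bar z$, we have $\langle c,X\rangle=c^\dagger Wc$. We also have

$$\langle X,xX\rangle=0,\qquad\langle X,X\rangle=\langle c,X\rangle.\tag{S.1}$$

For the $|c_1|^2$ terms, both identities follow from the stationarity condition $\langle u,xK_{\beta_0}^2u\rangle=0$ and from $K_{\beta_0}^2-K_{\beta_0}=\beta_0xK_{\beta_0}^2$. The $|c_2|^2$ terms follow by exchanging $a$ and $b$. For the mixed terms, $u^\top Q_{ab}u$ is symmetric in $a,b$, so only even parts of kernels contribute. The function $xK_{\beta_0}K_{-\beta_0}$ is odd, while $K_{\beta_0}K_{-\beta_0}$ is the even part of $K_{\pm\beta_0}$. This proves Eq. (S.1).

Thus $c^\dagger Wc=\langle X,X\rangle\ge0$ for all $c$, so $W$ is symmetric and positive semidefinite. With $Y=c-(1-\beta x)X$, Eq. (S.1) gives

$$0\le\langle Y,K_\beta Y\rangle=c^\dagger(\mathcal F^\beta-W)c.$$

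For $0<\delta<1$, set $W_\delta=(1-\delta)W+\delta\mathcal F^0/2>0$. Since $K_\beta\ge1/2$, we have $W_\delta\le\mathcal F^\beta$, and so $W_\delta^{-1}\in\mathcal V_{\mathcal M}$ by Eq. (2). For $G=\operatorname{Re}(zz^\dagger)$,

$$C_{\mathcal M}(G)\le u^\dagger WW_\delta^{-1}Wu\le\frac\lambda{1-\delta}.$$

Hence $C_{\mathcal M}(G)\le\lambda$. The argument of Eq. (5) gives $C_{\mathcal M'}(G)\ge\lambda^2/(u^\dagger\mathcal F^{\beta_0}_{\mathcal M'}u)$, and the lemma follows. ∎

***Proof of Lemma 2.***— Both sides vanish at a node, so assume that $t$ is not one. Let $y_j=\pi\sqrt{2j}$ and

$$g(w)=-\ln|\tanh(w/4)|=2\sum_{\nu=1,3,5,\dots}\frac{e^{-\nu|w|/2}}\nu.$$

The series proves Eq. (6). It also shows that $g$ has Fourier transform $\pi\tanh(\pi\omega)/\omega$, and in particular that $\int g=\pi^2$. We write $g'(w)=-\psi(w)/w$, where $\psi(w)=w/(2\sinh(w/2))$. Both $\psi$ and $\psi'$ are $O(e^{-|w|/3})$.

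*Step 1: reduction to a one-sided sum.* Put $\Sigma(y)=\sum_{j\ge0}g(y_j-y)$, $d_i^+=y_{n+i}-L$ and $d_i^-=L-y_{n-i}$. Then

$$\sum_{t'\in\mathcal T_n}g(t-t')-\Sigma(y)=\sum_{i=1}^n\big[g(t+d_i^-)-g(t+d_i^+)\big]-\sum_{i>n}g(t+d_i^+).\tag{S.2}$$

For $i\le n$, both $d_i^\pm$ lie between constant multiples of $i/L$. The identity $y_{n+i}^2+y_{n-i}^2=2L^2$ gives

$$d_i^--d_i^+=\frac{(d_i^+)^2+(d_i^-)^2}{2L}=O(i^2/L^3).$$

For $d>0$, we have $|g'(t+d)|\le e^{-t/2}|g'(d)|$ and $g(t+d)\le e^{-t/2}g(d)$. For an absolute $c>0$, the first sum on the right of Eq. (S.2) is therefore

$$O\Big(e^{-t/2}\,\frac1L\sum_{i\ge1}\frac{(i/L)^2}{\sinh(ci/L)}\Big)=O(e^{-t/2}).$$

The second is at most $e^{-t/2}\sum_{j>2n}g(y_j/4)=O(e^{-t/2})$.

*Step 2: comparison with equally spaced nodes.* Set $h=\pi^2/y$ and $z=y^2/(2\pi^2)$. Regard $j\ge0$ as real and put $w=y_j-y\in[-y,\infty)$. Then

$$\tilde w:=h(j-z)=w+\frac{w^2}{2y},\qquad\frac{\tilde w}w\ge\frac12.$$

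The difference $\chi(w)=g(w)-g(\tilde w)$ is continuous at $w=0$, and

$$\chi'(w)=\frac{\psi(\tilde w)-\psi(w)}w+\frac{\psi(\tilde w)}{2y+w}=O\Big(\frac{(1+|w|)e^{-|w|/6}}y\Big).$$

Its total variation is thus $O(1/y)$. Hence its sum over integers $j\ge0$ differs from its integral over $j\ge0$ by $O(1/y)$. That integral equals

$$\frac1{\pi^2}\int_{-y}^\infty g(w)(y+w)\,dw-\frac1h\int_{-y/2}^\infty g(w)\,dw=O(ye^{-y/4}),$$

because both terms become $y$ when extended to the whole line. By monotonicity, $\sum_{j<0}g(h(j-z))=O(ye^{-y/4})$ as well. Consequently,

$$\Sigma(y)=\sum_{j\in\mathbb Z}g(h(j-z))+O(1/y).$$

*Step 3: the periodic sum.* For $z\notin\mathbb Z$, Poisson summation gives

$$\sum_{j\in\mathbb Z}g(h(j-z))=y+\sum_{\nu\ge1}\frac{\tanh(2\nu y)}\nu\cos(2\pi\nu z)=y-\ln|2\sin\pi z|+O(e^{-4y}).$$

Combining the three steps and exponentiating proves the lemma. ∎

***Proof of Lemma 3.***— It suffices to prove the estimates along an arbitrary sequence of inner test points with $k\to\infty$. Write $y=L-t$, so that $y\to\infty$.

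The number of nodes $t_j\in[t,t+1]$ tends to infinity. All of them have $j<J$ and $v_j/v\in[e^{-1},1]$. Every factor of $R$ has modulus at most one on the positive axis, so

$$R(\sqrt{cv})\to0\qquad\text{for each fixed }c>0.\tag{S.3}$$

*The first estimate.* We have

$$|R(\sqrt v)|=\prod_{j<J}\Big|\tanh\frac{t-t_j}4\,\tanh\frac{t+t_j}4\Big|.$$

This is the product of Lemma 2 with $2\ell+1$ nodes removed. For large $k$, the removed nodes lie in $[-1,1]$, so Eq. (6) bounds each removed factor by $\exp(-e^{-t/2})$. At an inner test point, $|\sin(y^2/2\pi)|=1$. Hence

$$|R(\sqrt v)|\ge(2-o(1))\,e^{-y}\exp\big[(2\ell-O(1))e^{-t/2}\big].$$

By Eq. (S.3), $|D_0(v)|=(2-o(1))|R(\sqrt v)|$. Multiplying by $v\ge4e^{-t}\exp(-2e^{-t/2})$ gives the first estimate.

*The second estimate.* The function $(1-R(w)^2)/[w(1+R(w)^2)]$ is even in $w$, regular at $0$ and zero at infinity. At $w=\mathrm i\sqrt\eta$ it equals $\tan\vartheta(\eta)/\sqrt\eta$. Its partial fraction expansion therefore gives, for every $s>0$,

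$$\sum_{p=1}^J\frac{|\sigma_p^0|}{\sqrt{\eta_p}\,(s+\eta_p)}=\frac1{\sqrt s}\,\frac{1-R(\sqrt s)^2}{1+R(\sqrt s)^2}\le\frac1{\sqrt s}.\tag{S.4}$$

Let $\mathsf m_k$ be the measure on $[0,\infty]$ with mass $\sqrt v\,|\sigma_p^0|/[\sqrt{\eta_p}(v+\eta_p)]$ at $\zeta=\eta_p/v$. Its total mass is at most one. By Eqs. (S.3) and (S.4),

$$\int\frac{1+\zeta}{c+\zeta}\,d\mathsf m_k\longrightarrow\frac1{\sqrt c}=\int_0^\infty\frac{d\zeta}{\pi\sqrt\zeta\,(c+\zeta)}\qquad(c>0).$$

By compactness and uniqueness of the Stieltjes transform, $\mathsf m_k$ converges weakly to $d\zeta/[\pi\sqrt\zeta(1+\zeta)]$. Therefore

$$v|S_0'(v)|=\int\frac{\sqrt\zeta}{1+\zeta}\,d\mathsf m_k\longrightarrow\frac1\pi\int_0^\infty\frac{d\zeta}{(1+\zeta)^2}=\frac1\pi.$$

*The third estimate.* By Eq. (S.4) with $s=v$, the terms with $\eta_p\le v$ contribute at most $1$ to $S_0(v)$. For any $s>0$, the terms with $\eta_p\in[s,2s]$ contribute at most $3$, again by Eq. (S.4), because $(s+\eta_p)/\sqrt{\eta_p}\le3\sqrt s$ there. Finally,

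$$\frac\pi2\le J\pi-\vartheta(\eta_p)\le\frac{2J}{\sqrt{\eta_p}},$$

so $\eta_p\le2J^2$. Summing over dyadic intervals gives $S_0(v)=O(\ln(2J^2/v))$. Since $e^{-t}\le v\le4e^{-t}$, we conclude that $vS_0(v)=O(e^{-t/2}\ln k)$. ∎
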